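# A Short Proof of the Regret Bound for Reserve Prices in Second-Price Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract**—Cesa-Bianchi, Gentile, and Mansour proved that a seller who sees only the revenues of $T$ second-price auctions with i.i.d. bids can set reserve prices with regret $\tilde O(\sqrt T)$. We give a one-page proof of their theorem, for their algorithm and for every bid distribution. It rests on a single inequality, obtained from a union bound over pairs of bidders. The same inequality shows that, for a known number of bidders, a simpler algorithm has regret $O(\sqrt{T\log\log T})$ with no dependence on the optimal revenue. This answers a question they left open.

**Index Terms**—Online learning, regret, reserve prices, order statistics.

## I. INTRODUCTION

Suppose a publisher sells one advertising slot after another through an exchange that runs second-price auctions. Before each auction the publisher names a reserve price, and afterwards it learns how much it earned. The bids are never disclosed. How much does it cost to learn the best reserve price in this way, and how hard is that to prove?

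Cesa-Bianchi, Gentile, and Mansour [3] answered the first question. If the bids are drawn independently from one unknown distribution on $[0,1]$, then regret $\tilde O(\sqrt T)$ is achievable over $T$ auctions, and $\Omega(\sqrt T)$ is unavoidable. Their algorithm plays the lowest price that may still be optimal. Above that price it can estimate the distribution of the second-highest bid, and from this it reconstructs the distribution of the highest bid.

This paper concerns the second question. The reconstruction map is not Lipschitz, and [3] identifies this as the main technical obstacle. Our observation is that the map is Lipschitz in the *square root* of its argument, for an elementary reason.

### A. Our Results

Let $g$ be the probability that the second-highest bid exceeds a given price, and let $\varphi(g)$ be the probability that the highest bid does. One derivative and one union bound give $\varphi'(g)\le 1/\sqrt g$, whatever the number of bidders (Lemma 1).

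In Section II we deduce the main theorem of [3] from this inequality and the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, which the original proof also uses. No result of [3] is assumed. The original proof goes through three lemmas, which are replaced as follows.

- Lemma 1 of [3] bounds the reconstruction error. It uses a convexity argument with boundary cases, and an auxiliary claim proved through a second derivative, L'Hôpital's rule, and a further inequality. Here we integrate $\varphi'(g)\le1/\sqrt g$.
- Lemma 2 of [3] keeps the optimal price away from the singularity, by splitting the bidders into two groups. Here this is the special case $\varphi(g)\le2\sqrt g$ of the same inequality.
- Lemma 3 of [3] is a probabilistic induction over the stages. Here we use one event, which does not depend on the prices played, and the rest is deterministic.

Our proof also covers distributions with atoms, at which the revenue formula in [3, Fact 1] needs a correction.

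Section III carries the proof over to a random number of bidders. Section IV removes the inverse dependence on the optimal revenue, as asked in [3, Sec. V]. Neither section is needed for the main theorem.

### B. Related Work

The closest work is [3]. Algorithm 1, its stage lengths, and the plan of showing that a good price is never discarded all come from there. We know of no other proof of the theorem. The survey [8, Prop. 3.31] outlines the algorithm and remarks that its analysis requires intensive computations.

Other results assume richer feedback. Zhao and Chen [10] analyze the rule of playing the lowest surviving action, with a common confidence width, when the rewards of all higher actions are observed. Our Algorithm 2 eliminates prices in the same way. The paper [2] handles adversarial bids when the seller also sees the highest bid. In the offline setting, [5] studies the sample complexity of reserve prices, and [6] studies individual bids censored by past reserves. None of these works has to infer the highest bid from the second-highest.

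The square root is a classical variance-stabilizing transformation, and variance-sensitive confidence bands are a known tool in auction learning [4]. Lemma 2, used only in Section IV, is not new. Up to constants it follows from [1, Cor. 2.2], and we prove it by the classical martingale method (see [9]).

## II. KNOWN NUMBER OF BIDDERS

### A. Preliminaries

Each auction has $m\ge2$ bids in $[0,1]$, where $m$ is known. All bids in all auctions are independent and have the same unknown distribution function $F$. Let $B^{(1)}\ge B^{(2)}$ be the two highest bids of an auction. The revenue at reserve price $p\in[0,1]$ has the standard expression
$$R(p)=p\,\mathbb 1\{B^{(1)}\ge p\}+(B^{(2)}-p)_+ .\tag{1}$$
Its mean $\mu(p)$ is upper semicontinuous and so has a maximizer $p^*$. We write $\mu_*=\mu(p^*)$. At step $t$ the seller picks a price $p_t$ and observes only the resulting revenue. The regret after $T$ steps is $\sum_{t=1}^T(\mu_*-\mu(p_t))$.

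Let $G(p)=\mathbb P(B^{(2)}>p)$. If $u=F(p)$, then $\mathbb P(B^{(1)}>p)=1-u^m$ and $G(p)=\gamma(u)$, where
$$\gamma(u)=1-u^m-mu^{m-1}(1-u),\qquad \gamma'(u)=-m(m-1)u^{m-2}(1-u).$$
Thus $\gamma$ is a decreasing bijection of $[0,1]$, and
$$\varphi(\gamma(u))=1-u^m$$
defines a known continuous function with $\varphi(0)=0$ and $\mathbb P(B^{(1)}>p)=\varphi(G(p))$. The seller will estimate
$$\nu(p)=p\,\varphi(G(p))+\int_p^1G(x)\,dx .\tag{2}$$
When $F$ is continuous, $\nu=\mu$. The next fact is all we need in general. Proofs are collected in the appendix.

**Fact 1:** *For every $p$ we have $\nu(p)\le\mu(p)$ and $\nu(p)\le\varphi(G(p))$. Moreover, $\nu(0)=\mu(0)$, and $\lim_{x\uparrow p}\nu(x)=\mu(p)$ for $p>0$.*

The analysis rests on the following inequality.

**Lemma 1:** *For every $m\ge2$ and all $a,b\in[0,1]$,*
$$|\varphi(a)-\varphi(b)|\le2\,\bigl|\sqrt a-\sqrt b\,\bigr| .$$

The constant cannot be improved, since $\varphi(g)=2\sqrt g-g$ when $m=2$.

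### B. The Algorithm

We restate the algorithm of [3] in terms of tail probabilities. Given a horizon $T\ge4$, stage $i$ lasts $T_i=\lceil T^{1-2^{-i}}\rceil$ steps, and play stops after step $T$. Since $T_i\ge T/2$ once $i\ge\log_2\log_2T$, there are at most $1+\lceil\log_2\log_2T\rceil$ stages. Let $S\le2+2\log_2\log_2T$ be any integer upper bound on their number. For a confidence level $\delta$, put
$$L=\ln\frac{6S}\delta,\qquad \epsilon_i=\sqrt{\frac L{2T_i}} .$$

---

**Algorithm 1** (Cesa-Bianchi, Gentile, and Mansour)

**Input:** $\delta\in(0,1]$, $\alpha\in(0,1]$, and $T$. Set $\hat p_1=0$.

**For stage** $i=1,2,\dots$

1. Play $\hat p_i$ for $T_i$ steps. For $x\ge\hat p_i$, let $\hat G_i(x)$ be the fraction of these steps with revenue greater than $x$.
2. Define $\hat\nu_i$ by (2), with $\hat G_i$ in place of $G$.
3. On $A_i=\{p\in[\hat p_i,1]:\hat G_i(p)\ge\alpha\}$, define the width $C_i(p)=2p\,\epsilon_i\big/\sqrt{\hat G_i(p)}$.
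4. Let $\hat p_i^*$ maximize $\hat\nu_i$ over $A_i$.
5. Let $\hat p_{i+1}$ be the smallest $p\in A_i$ such that
$$\hat\nu_i(p)\ge\hat\nu_i(\hat p_i^*)-2C_i(\hat p_i^*)-2C_i(p).\tag{3}$$

---

In the notation of [3], $\hat G_i=1-\hat F_{2,i}$, $\varphi(g)=1-\beta^{-1}(1-g)$, and $C_i=C_{\delta,i}$. The estimate $\hat\mu_i$ used there differs from $\hat\nu_i$ by a constant on $[\hat p_i,1]$, so both lead to the same decisions.

The maximum in line 4 need not be attained, so we allow any $\hat p_i^*\in A_i$ whose value is within $\epsilon_i$ of the supremum. The minimum in line 5 exists by right-continuity. If $A_i$ is empty, the price is left unchanged.

### C. Regret Analysis

The second part of the following statement is Theorem 1 of [3].

**Theorem 1:** *Let $F$ be any bid distribution, let $m\ge2$, and let $0<\alpha\le\mu_*^2/4-\epsilon_1$. With probability at least $1-\delta$, the regret of Algorithm 1 is at most*
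$$2\sqrt T+23\,S\sqrt{TL/\alpha}.$$
*In particular, suppose that $\mu_*>0$ and*
$$T>\frac1{\mu_*^8}\left(72\ln\frac{6(1+\log_2\log_2T)}\delta\right)^2.\tag{4}$$
*Then the range $\mu_*^2/12\le\alpha\le\mu_*^2/4-\epsilon_1$ is nonempty, and for each such $\alpha$, with probability at least $1-\delta$, the regret is*
$$O\left(\frac{\sqrt{T(\log\log\log T+\log1/\delta)}\;\log\log T}{\mu_*}\right).$$

The statement in [3] displays only the lower bound on $\alpha$. The text preceding it sets $\alpha=\mu_*^2/6-\epsilon_1$, which meets our upper bound. Some upper bound is necessary. With two uniform bidders and $\alpha=1/2$, for large $T$ the prices stay below $0.3$ with high probability, although $p^*=1/2$.

The proof uses Lemma 1 twice. With $a=\hat G_i(p)$ and $b=G(p)$, it justifies the widths $C_i$. With $b=0$, it shows that $A_i$ contains a nearly optimal price.

## III. RANDOM NUMBER OF BIDDERS

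Now let the number of bidders in each auction be an unobserved independent copy of a random variable $M\ge2$ with known law. We average $\mu$, $G$, and $\gamma$ over $M$, and define $\varphi$ by $\varphi(\gamma(u))=1-\mathbb E[u^M]$. The generalized algorithm of [3] is Algorithm 1 with one of the widths
$$C_i(p)=\frac{2p\,\epsilon_i\,\mathbb E[M]}{\hat G_i(p)-\epsilon_i}\qquad\text{or}\qquad C_i(p)=\frac{p\,\epsilon_i}{\hat G_i(p)} .$$
The first requires $\mathbb E[M]<\infty$. The second requires $|\varphi(a)-\varphi(b)|\le|a-b|/a$ for all $a\in(0,1]$ and $b\in[0,1]$, which holds whenever $\varphi$ is concave. Put $K=\mathbb E[M]$ in the first case and $K=1$ in the second. The same argument then gives Theorem 3 of [3].

**Theorem 2:** *Suppose that $\mu_*>0$, that (4) holds with $288$ in place of $72$, and that $\mu_*^2/12\le\alpha\le\mu_*^2/4-\epsilon_1$. With probability at least $1-\delta$, the generalized algorithm has regret*
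$$O\left(\frac K{\mu_*^2}\sqrt{T(\log\log\log T+\log1/\delta)}\;\log\log T\right).$$

## IV. EXTENSIONS

We return to a known number of bidders, and remove both the factor $1/\mu_*$ and the need to know $T$. The factor arises because DKW controls $\hat G_i-G$, whereas Lemma 1 calls for a bound on $\sqrt{\hat G_i}-\sqrt G$. The latter difference can be bounded directly.

**Lemma 2:** *Let $\hat G$ be the empirical tail function of $n$ independent copies of $B^{(2)}$, and let $\epsilon=2^{-i}$ for an integer $i\ge1$. With probability at least $1-2i\,e^{-n\epsilon^2/3}$,*
$$\sup_x\Bigl|\sqrt{\hat G(x)}-\sqrt{G(x)}\Bigr|\le2\epsilon .$$

By Lemmas 1 and 2, one confidence width serves all prices, and the parameter $\alpha$ can be dropped.

---

**Algorithm 2**

**Input:** $\delta\in(0,1]$. Set $\hat p_1=0$ and $\ell_i=\lceil3\ln(4i^3/\delta)\rceil$.

**For stage** $i=1,2,\dots$

1. Play $\hat p_i$ for $4^i\ell_i$ steps, and compute $\hat\nu_i$ on $[\hat p_i,1]$ as in Algorithm 1.
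2. Let $\hat p_{i+1}$ be the smallest $p\ge\hat p_i$ such that $\hat\nu_i(p)\ge\sup_{x\in[\hat p_i,1]}\hat\nu_i(x)-9\cdot2^{-i}$.

---

The function $\hat\nu_i$ is linear between consecutive observed revenues, so line 2 takes one sort and a linear scan.

**Theorem 3:** *For any bid distribution and any $m\ge2$, with probability at least $1-\delta$, Algorithm 2 has regret at most*
$$84\sqrt{T\left\lceil3\ln\frac{4(1+\log_4T)^3}\delta\right\rceil}=O\left(\sqrt{T(\log\log T+\log1/\delta)}\right)$$
*simultaneously for all $T\ge1$.*

## V. CONCLUSIONS AND DISCUSSION

The reconstruction map has a square-root singularity, and a union bound controls it uniformly in the number of bidders. This is enough to prove the theorem of [3]. The sampling noise also shrinks near the singularity at the matching rate, which is why the factor $1/\mu_*$ can be removed.

Theorem 3 is within a factor $O(\sqrt{\log\log T})$ of the lower bound in [3]. We have not determined whether the dependence on $\mu_*$ in Theorem 2 can be removed for every law of $M$ with finite mean.

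## APPENDIX: MAIN PROOFS

*Proof of Fact 1:* Taking expectations in (1) gives $\mu(p)=p\,\mathbb P(B^{(1)}\ge p)+\int_p^1G$. The function $\nu$ is the same expression with $\mathbb P(B^{(1)}>p)$, which yields the three comparisons with $\mu$. For $x\ge p$ we have $G(x)\le\mathbb P(B^{(1)}>p)=\varphi(G(p))$, so (2) gives $\nu(p)\le\varphi(G(p))$. $\square$

*Proof of Lemma 1:* Let $g=\gamma(u)$ with $0<u<1$. This is the probability that at least two of $m$ independent events, each of probability $1-u$, occur. A union bound over pairs gives $g\le\binom m2(1-u)^2\le(m-1)^2(1-u)^2$. Hence
$$0\le\varphi'(g)=\frac{-mu^{m-1}}{\gamma'(u)}=\frac u{(m-1)(1-u)}\le\frac1{\sqrt g}.$$
Integrate between $a$ and $b$. $\square$

*Proof of Theorem 1:* We use the DKW inequality with Massart's constant [7]: for $n$ i.i.d. real random variables with any law, the empirical and true distribution functions differ by more than $\epsilon$ in supremum norm with probability at most $2e^{-2n\epsilon^2}$.

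*Step 1: One event.* For $x\ge\hat p_i$, we have $R(\hat p_i)>x$ exactly when $B^{(2)}>x$. So $\hat G_i$ is the restriction to $[\hat p_i,1]$ of the empirical tail function of the second-highest bids in stage $i$. These bids are i.i.d. and do not depend on the prices. By DKW, outside an event of probability at most $2Se^{-L}\le\delta$, we have $\sup|\hat G_i-G|\le\epsilon_i$ in every completed stage. Assume this from now on.

*Step 2: Accuracy.* For $p\in A_i$, Lemma 1 and $|\sqrt a-\sqrt b|\le|a-b|/\sqrt a$ give
$$p\,\bigl|\varphi(\hat G_i(p))-\varphi(G(p))\bigr|\le C_i(p).$$
Also $p\,\epsilon_i\le C_i(p)/2$, and $\bigl|\int_p^{p'}(\hat G_i-G)\bigr|\le(p+p')\epsilon_i$. Therefore, for all $p,p'\in A_i$,
$$\Bigl|\bigl(\hat\nu_i(p)-\hat\nu_i(p')\bigr)-\bigl(\nu(p)-\nu(p')\bigr)\Bigr|\le\tfrac32\bigl(C_i(p)+C_i(p')\bigr).\tag{5}$$

*Step 3: A good price survives.* Fact 1 and Lemma 1 with $b=0$ give $\nu\le2\sqrt G$. Hence there is a price $q$ with
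$$\nu(q)\ge\mu_*-q\,\epsilon_S\qquad\text{and}\qquad G(q)\ge\mu_*^2/4 .\tag{6}$$
Indeed, if $p^*=0$, take $q=0$. Otherwise take $q<p^*$ close enough to $p^*$, and note that $2\sqrt{G(q)}\ge2\sqrt{G(x)}\ge\nu(x)\to\mu_*$ as $x\uparrow p^*$.

Suppose $\hat p_i\le q$, as is true for $i=1$. Since $\hat G_i(q)\ge\mu_*^2/4-\epsilon_1\ge\alpha$, we have $q\in A_i$, and (6) gives $\mu_*-\nu(q)\le C_i(q)/2$. By (5) and $\nu\le\mu_*$,
$$\hat\nu_i(\hat p_i^*)-\hat\nu_i(q)\le\mu_*-\nu(q)+\tfrac32\bigl(C_i(\hat p_i^*)+C_i(q)\bigr)\le2C_i(\hat p_i^*)+2C_i(q).$$
So $q$ satisfies (3), and $\hat p_{i+1}\le q$. By induction, $q\in A_i$ in every completed stage.

*Step 4: Regret.* Let $c=2\epsilon_i/\sqrt\alpha$, so that $C_i\le c$ on $A_i$ and $\epsilon_i\le c/2$. By (3) and the choice of $\hat p_i^*$,
$$\hat\nu_i(\hat p_{i+1})\ge\hat\nu_i(\hat p_i^*)-4c\ge\hat\nu_i(q)-\tfrac92c .$$
Then (5) gives
$$\mu(\hat p_{i+1})\ge\nu(\hat p_{i+1})\ge\nu(q)-\tfrac{15}2c\ge\mu_*-8c .$$
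Since $T_{i+1}\le2\sqrt{T\,T_i}$, stage $i+1$ contributes at most $8c\,T_{i+1}\le23\sqrt{TL/\alpha}$ to the regret. Stage 1 contributes at most $T_1\le2\sqrt T$. Summing proves the first bound.

Finally, $L$ is at most twice the logarithm in (4). So (4) gives $\epsilon_1^2\le L/(2\sqrt T)<\mu_*^4/72$. Thus $\epsilon_1<\mu_*^2/6$, and the stated range is nonempty. Substituting $\alpha\ge\mu_*^2/12$ and $S=O(\log\log T)$ gives the second bound. $\square$

*Proof of Theorem 2:* Fact 1 holds with the same proof. Lemma 1 gives $\varphi(g)\le2\sqrt g$ for each fixed number of bidders, and Jensen's inequality preserves this under averaging over $M$. For $g=\gamma(u)$ with $0<u<1$, a union bound gives $g\le\mathbb E[M](1-u)$, so
$$0\le\varphi'(g)=\frac{\mathbb E[Mu^{M-1}]}{(1-u)\,\mathbb E[M(M-1)u^{M-2}]}\le\frac1{1-u}\le\frac{\mathbb E[M]}g .\tag{7}$$
The condition on $T$ gives $\epsilon_1\le\mu_*^2/16\le3\alpha/4$. Hence both widths satisfy $p\,\epsilon_i\le C_i(p)\le c$ on $A_i$, where now $c=8K\epsilon_i/\alpha$.

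Let $\theta=\sqrt{\ln(2S/\delta)/L}<1$. As in Step 1, with probability at least $1-\delta$ we have $\sup|\hat G_i-G|\le\theta\epsilon_i$ in every completed stage. Then $p\,|\varphi(\hat G_i(p))-\varphi(G(p))|\le\theta C_i(p)$ on $A_i$, by (7) for the first width and by hypothesis for the second. So (5) holds with $2\theta$ in place of $3/2$.

Choose $q$ as in (6), with $(2-2\theta)\epsilon_S$ in place of $\epsilon_S$. Then $\mu_*-\nu(q)\le(2-2\theta)C_i(q)$ whenever $q\in A_i$, and the induction of Step 3 goes through. Step 4 becomes
$$\mu_*-\mu(\hat p_{i+1})\le4c+\epsilon_i+4\theta c+(2-2\theta)c\le9c .$$
Summing over the stages gives regret $O(KS\sqrt{TL}/\alpha)$. $\square$

*Proof of Lemma 2:* By the quantile transformation we may write $\hat G(x)=V(G(x))$, where $V(u)$ is the fraction of $n$ independent uniform points of $[0,1]$ that lie in $[0,u)$. Given $V$ on $[u,1]$, the points in $[0,u)$ are uniform there. So $V(u)/u$ is a martingale with mean one as $u$ decreases from $1$.

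Apply Doob's maximal inequality to the submartingales $\exp(\pm\lambda V(u)/u)$, and then the usual Chernoff estimate for the binomial variable $nV(a)$. For $a,\eta\in(0,1]$ this gives
$$\mathbb P\left(\sup_{a\le u\le1}\left|\frac{V(u)}u-1\right|>\eta\right)\le2e^{-na\eta^2/3}.$$
Take $a=4^{-k}$ and $\eta=2^k\epsilon$ for $k=1,\dots,i$. The total failure probability is at most $2i\,e^{-n\epsilon^2/3}$. Outside these failures, for $4^{-k}\le u\le4^{1-k}$,
$$\bigl|\sqrt{V(u)}-\sqrt u\bigr|\le\sqrt u\,\left|\frac{V(u)}u-1\right|\le2\epsilon .$$
For $u<4^{-i}=\epsilon^2$, we have $V(u)\le V(\epsilon^2)\le2\epsilon^2$, so both square roots lie in $[0,2\epsilon]$. $\square$

*Proof of Theorem 3:* As in Step 1, apply Lemma 2 to the second-highest bids of each stage $i$. The failure probabilities sum to at most $\sum_i\delta/(2i^2)<\delta$. Outside these failures, Lemma 1 and the inequality $|a-b|\le2|\sqrt a-\sqrt b|$ on $[0,1]$ give
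$$|\hat\nu_i(p)-\nu(p)|\le4\cdot2^{-i}\qquad\text{for all } i \text{ and all } p\in[\hat p_i,1].$$

Fix $T$, and let $s$ be the stage containing step $T$. By Fact 1 there is a price $q$ with $\nu(q)\ge\mu_*-2^{-s}$. Suppose $i<s$ and $\hat p_i\le q$. Then $\hat\nu_i(q)\ge\mu_*-5\cdot2^{-i}$, while $\sup\hat\nu_i\le\mu_*+4\cdot2^{-i}$. So $q$ passes the test in line 2, whence $\hat p_{i+1}\le q$ and
$$\mu(\hat p_{i+1})\ge\hat\nu_i(\hat p_{i+1})-4\cdot2^{-i}\ge\hat\nu_i(q)-13\cdot2^{-i}\ge\mu_*-18\cdot2^{-i}.$$
By induction, each step of a stage $i\le s$ has regret at most $36\cdot2^{-i}$, the case $i=1$ being trivial.

If step $t\le T$ lies in stage $i$, then $t\le\frac43\,4^i\ell_s$. The total regret is therefore at most
$$36\sum_{t=1}^T\sqrt{\frac{4\ell_s}{3t}}\le84\sqrt{T\ell_s}.$$
Since $4^{s-1}\le T$, we have $s\le1+\log_4T$, and the bound follows. $\square$

## REFERENCES

[1] D. Bartl and S. Mendelson, "On a variance dependent Dvoretzky–Kiefer–Wolfowitz inequality," arXiv:2308.04757, 2023.

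[2] N. Cesa-Bianchi, P. Gaillard, C. Gentile, and S. Gerchinovitz, "Algorithmic chaining and the role of partial feedback in online nonparametric learning," in *Proc. Conf. Learn. Theory*, 2017.

[3] N. Cesa-Bianchi, C. Gentile, and Y. Mansour, "Regret minimization for reserve prices in second-price auctions," *IEEE Trans. Inf. Theory*, vol. 61, no. 1, pp. 549–564, 2015.

[4] C. Guo, Z. Huang, and X. Zhang, "Settling the sample complexity of single-parameter revenue maximization," in *Proc. 51st ACM Symp. Theory Comput.*, 2019.

[5] Y. Jin, P. Lu, and T. Xiao, "Learning reserve prices in second-price auctions," arXiv:1912.10069, 2019.

[6] L. Marla, Y. Xu, and B. Zhou, "Offline learning of reserve prices from censored bids," arXiv:2611.06067, 2026.

[7] P. Massart, "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *Ann. Probab.*, vol. 18, no. 3, pp. 1269–1283, 1990.

[8] T. Nedelec, C. Calauzènes, N. El Karoui, and V. Perchet, "Learning in repeated auctions," arXiv:2011.09365, 2020.

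[9] J. A. Wellner, "Limit theorems for the ratio of the empirical distribution function to the true distribution function," *Z. Wahrsch. Verw. Gebiete*, vol. 45, pp. 73–88, 1978.

[10] H. Zhao and W. Chen, "Stochastic one-sided full-information bandit," arXiv:1906.08656, 2019.
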